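# Near-Linear ε-Accurate Incomplete LU in Random Order for Strongly Elliptic Systems on Quasi-Uniform 2D and 3D Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the incomplete LU factorization that eliminates the unknowns in a uniformly random order and keeps only the largest entries of each pivot row and column. The matrix may be asymmetric, indefinite, and singular. We assume that its graph has volume growth of degree $d$, that it is bounded and satisfies a Gårding inequality relative to a positive definite $K$ with $\|K\|\le1$, and that the diagonal of $K^{-1}$ is at most polylogarithmic. These assumptions hold for Lagrange finite elements applied to a fixed strongly elliptic second-order system on quasi-uniform meshes. We prove that keeping $(n/k)^{d/2-1}\operatorname{polylog}(n/\tau)$ entries when $k$ of the $n$ unknowns remain gives a factorization error of at most $\tau$, with high probability and in exact arithmetic. For $d\le3$, the cost is $n\operatorname{polylog}(n/\tau)$. Given an inverse-polynomial lower bound on the nonzero singular values, truncating the final Schur complement then yields an $\epsilon$-accurate approximate generalized inverse in near-linear time. If the nullity is bounded, it also yields the pseudoinverse solution to accuracy $\epsilon$. A lower bound for the periodic Laplacian shows that, for errors of at most $n^{-8}$, no symmetric ordering or dropping rule improves the powers of $n$ in our bounds, in any dimension.

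## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be sparse, asymmetric, and possibly singular. We seek the pseudoinverse solution

$$x_{\rm PI}=A^+b \tag{1.1}$$

of a possibly inconsistent system $Ax\approx b$. Typical sources are partial differential equations (PDEs) with Neumann or traction boundary conditions.

Jiao and Chen [13] approached this problem through approximate generalized inverses (AGIs). Let $\nu$ be the nullity of $A$, and let $\Pi=\operatorname{diag}(I_{n-\nu},0)$. They call $G$ an *$\epsilon$-accurate AGI* if

$$\|X^{-1}AGX-\Pi\|\le\epsilon<1 \tag{1.2}$$

for some $X$ with $X^{-1}AA^gX=\Pi$, where $AA^gA=A$. The condition number $\kappa(X)$ measures stability. Their hybrid incomplete factorization (HIF) builds $G$ from an incomplete LU (ILU) factorization and a rank-revealing factorization of the final Schur complement.

HIF is supported by two separate arguments. It is fast when the number of entries kept in each row and column is capped [7], and it is $\epsilon$-accurate when sufficiently little is dropped [13, section 4.3]. Neither argument says whether both properties can hold at once as the mesh is refined. The same question applies to the classical factorizations that keep the largest entries [14, 17, 21].

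We answer it affirmatively for strongly elliptic problems, using a simplified HIF in which the elimination order is random. The analysis applies to the algebraic class of Definition 2.3, which requires polynomial volume growth, a Gårding inequality, and a bound on the diagonal of an inverse. In the following summary, the first two conditions have fixed constants and the last bound is polylogarithmic.

1. **Accuracy and cost (Theorem 5.1).** With high probability, ILU in random order attains error $\tau$ with
$$n^{\max\{1,\,2-4/d\}}\operatorname{polylog}(n/\tau)\ \text{nonzeros}\quad\text{and}\quad n^{\max\{1,\,3-6/d\}}\operatorname{polylog}(n/\tau)\ \text{operations}.$$
Both counts are near-linear for $d=2,3$, where nested dissection needs $n^{3/2}$ and $n^2$ operations, respectively (cf. [10]).

2. **Singular systems (Theorem 5.2 and Corollary 6.2).** Given a lower bound $\sigma$ on the nonzero singular values, the factorization reveals $\nu$ and gives an $\epsilon$-accurate AGI. For strongly elliptic finite-element systems on quasi-uniform 2D and 3D meshes, it approximates (1.1) within $\epsilon\|b\|$ in $n\operatorname{polylog}(n/(\epsilon\sigma))$ operations.

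3. **Optimality (Theorem 7.1).** For $\tau\le n^{-8}$, both exponents in item 1 are optimal over all symmetric orderings and all dropping rules, when operations are counted as in Crout ILU. At this accuracy, three is the largest dimension in which ILU can run in near-linear time.

The algorithm uses no coordinates, coarse spaces, changes of basis, or diagonal compensation. The main difficulty in its analysis is feedback, because earlier dropping errors determine which entries are dropped later. Theorem 4.1 shows that a random order keeps this feedback polynomial for any matrix whose exact Schur complements and inverse pivots stay bounded.

Section 2 describes the algorithm and related work. Section 3 studies exact elimination in random order, and section 4 bounds the propagation of dropping errors. Section 5 combines the two analyses. Section 6 treats finite elements, section 7 proves the lower bound, and section 8 discusses limitations.

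## 2. Randomly ordered ILU and related methods

Throughout, $n\ge3$, arithmetic is exact, and logarithms are natural unless marked otherwise. We write $\|\cdot\|$ for the 2-norm and $\|x\|_K^2=x^TKx$. Vectors indexed by a subset are padded with zeros when needed. As usual, a dense singular value decomposition (SVD) of order $s$ is counted as $O(s^3)$ operations.

### 2.1. Incomplete factorization with a fill budget

We number each step by the count of unknowns that remain when it begins.

**Algorithm 2.1.** Given budgets $m_k$ and a final size $1\le s\le n$, set $C_n=\{1,\dots,n\}$ and $\tilde S_n=A$. For $k=n,n-1,\dots,s+1$:

1. Draw $v_k$ uniformly from $C_k$ and set $C_{k-1}=C_k\setminus\{v_k\}$. With $v_k$ listed first, write
$$\tilde S_k=\begin{bmatrix}\tilde a&\tilde u^T\\ \tilde\ell&\tilde B\end{bmatrix}.$$
2. Form $\hat\ell$ and $\hat u$ by keeping the $m_k$ entries of largest magnitude in $\tilde\ell$ and in $\tilde u$. Break ties by the original index.
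3. Set $\tilde S_{k-1}=\tilde B-\hat\ell\hat u^T/\tilde a$.

The algorithm *breaks down* if a pivot $\tilde a$ vanishes. Otherwise, with the indices arranged in elimination order, it produces

$$M=L\begin{bmatrix}D&\\&\tilde S_s\end{bmatrix}U. \tag{2.1}$$

Here $D$ holds the pivots. The unit triangular matrices $L$ and $U$ hold the vectors $\hat\ell/\tilde a$ and $\hat u^T/\tilde a$, and their trailing $s\times s$ blocks are identities. Summing step 3 over $k$ shows that $A-M$ consists of the dropped entries, each in its own position. These are the factors that Crout ILU [17] computes with the same order and dropping rule.

For a dimension $d\ge2$ and a fill factor $\alpha\ge1$, we use

$$m_k=\big\lceil\alpha(n/k)^{d/2-1}\big\rceil,\qquad s=\min\big\{n,\lfloor\alpha^{2/d}n^{1-2/d}\rfloor\big\}. \tag{2.2}$$

Thus the budget is constant in two dimensions and grows like $\sqrt{n/k}$ in three.

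**Proposition 2.2.** *With (2.2), the factors in (2.1) have $O(\alpha\,n^{\max\{1,2-4/d\}}\log n)$ nonzeros. Computing them and the SVD of $\tilde S_s$ takes $O(\operatorname{nnz}(A)+\alpha^2n^{\max\{1,3-6/d\}}\log n)$ operations.*

*Proof.* Draw the order in advance. Append each entry of $A$ and each update at position $(i,j)$ to a list attached to whichever of $i,j$ is eliminated first. If neither is eliminated, add it to $\tilde S_s$. When an index becomes the pivot, sum its list in work arrays and select the largest entries in linear time.

Let $\mu_k=\min\{k,m_k\}$. Since $\mu_k=k$ for $k\le s$, the two counts are $O(\sum_{k=1}^n\mu_k)$ and $O(\operatorname{nnz}(A)+\sum_{k=1}^n\mu_k^2)$, including the dense block. We have $\mu_k\le2\alpha\min\{k,(n/k)^{d/2-1}\}$, and the two terms in this minimum agree at $k=n^{1-2/d}$. Hence
$$k\mu_k^j\le(2\alpha)^j\max\{n,\,n^{(j+1)(1-2/d)}\},\qquad j=1,2.$$
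Divide by $k$ and sum. ∎

### 2.2. Algebraically elliptic matrices

**Definition 2.3.** Let $d\ge2$ and $\beta,\gamma\ge1$. The matrix $A$ is *$(d,\beta,\gamma)$-elliptic* if there is a symmetric positive definite (SPD) matrix $K$ with $\|K\|\le1$ such that the following hold.

- **(E1)** In the graph that joins $i\ne j$ whenever $A_{ij}$, $A_{ji}$, or $K_{ij}$ is nonzero, every ball of radius $r\ge1$ has at most $\beta r^d$ vertices.
- **(E2)** For all $x$ and $y$,
$$|y^TAx|\le\beta\|x\|_K\|y\|_K,\qquad x^TAx\ge\|x\|_K^2-\beta n^{-2/d}\|x\|^2 .$$
- **(E3)** $(K^{-1})_{ii}\le\gamma$ for all $i$. Equivalently, $x_i^2\le\gamma\|x\|_K^2$ for all $x$ and $i$.

The matrix $K$ appears only in the analysis. If $A$ is SPD with $\|A\|\le1$, we can take $K=A$, so that only the volume growth and the diagonal of $A^{-1}$ matter. No sign pattern or diagonal dominance is assumed. Note that (E2) implies $\|A\|\le\beta$.

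### 2.3. Review of related factorizations

**Classical and multilevel ILU.** The classical theory establishes existence for M-matrices [18]. For modified factorizations of model problems, it reduces the condition number from $O(h^{-2})$ to $O(h^{-1})$, where $h$ is the mesh size [12]. Recursive red-black orderings give a smaller power in two dimensions [19]. Multilevel methods that drop by value [3, 5, 7] often scale almost linearly in experiments. We know of no earlier proof that they, or the methods in [14, 17, 21], reach a prescribed accuracy at near-linear cost on the problems considered here.

**Randomized elimination.** Kyng and Sachdeva [16] combine a random order, unbiased sampling of the fill, and a martingale analysis to factor graph Laplacians in near-linear time. Directed Laplacians are treated in [8]. These results need no assumption on the graph, but they depend on the Laplacian sign structure, which elasticity matrices lack. We borrow the idea of averaging over a random pivot. Our dropping is deterministic and biased, so the averaging is applied to the accumulated error.

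**Screening and hierarchical methods.** The closest earlier result is due to Schäfer, Sullivan, and Owhadi [22]. They prove near-linear complexity of incomplete Cholesky factorization for symmetric positive elliptic operators, using a geometric order and a prescribed pattern. Their pointwise theory requires the order of the operator to exceed $d$, so second-order problems in two and three dimensions require a change to a locally averaged basis. Their error analysis also requires a specially constructed order. For Gaussian-process approximations, Guinness [11] observed that random orders can work well.

Many elliptic PDEs can already be solved in near-linear time by multigrid, and their LU factors admit low-rank block approximations [2]. Our contribution is that dropping entries of the original matrix by magnitude suffices, and that the algebraic conditions (E1)–(E3) are enough to prove it.

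## 3. Numerical sparsity of exact Schur complements

Let $F_k=\{1,\dots,n\}\setminus C_k$ be the set of eliminated indices. The exact Schur complement is
$$S_k=A_{C_kC_k}-A_{C_kF_k}A_{F_kF_k}^{-1}A_{F_kC_k},\qquad S_n=A.$$
The set $C_k$ is a uniformly random $k$-subset. We show that it acts as a set of Dirichlet points that makes $S_k$ local.

### 3.1. Preliminary: the spectral gap created by random deferral

Define
$$\lambda_k=\frac{k}{32\gamma n\log n}. \tag{3.1}$$

**Lemma 3.1.** *Under (E3), with probability at least $1-n^{-2}$, we have $K_{F_kF_k}\succeq\lambda_kI$ for all $1\le k<n$.*

This is an algebraic form of an effect known for perforated domains [20] and pinned free fields [4]. The proof follows the analysis of uniform sampling under bounded ridge leverage scores [1]. It uses the matrix Chernoff inequality [24, Corollary 5.2 and Remark 5.3]: if $Y$ is a finite sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, and $\mathbb EY=I$, then $\Pr[\lambda_{\min}(Y)\le\frac12]\le ne^{-1/(8R)}$.

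*Proof.* Fix $k$ and write $\lambda=\lambda_k$. We may generate $C_k$ by drawing independent uniform indices $i_1,\dots,i_k$ and then adding random indices until $k$ distinct ones are present. Set $W=\lambda^{1/2}(K+\lambda I)^{-1/2}$ and $w_i=We_i$. Then $W^2\preceq I$ and $\|w_i\|^2\le\lambda\gamma$. The matrix
$$Y=I-W^2+\frac nk\sum_{t=1}^kw_{i_t}w_{i_t}^T$$
has mean $I$. Each random summand has norm at most $R=n\lambda\gamma/k=1/(32\log n)$, and $I-W^2$ can be split into equal deterministic summands of norm at most $R$. Hence $Y\succeq\frac12I$ except with probability $n^{-3}$.

In that case, let $x$ vanish on $C_k$ and put $y=(K+\lambda I)^{1/2}x$. Then $w_{i_t}^Ty=\lambda^{1/2}x_{i_t}=0$, so
$$x^TKx=y^TYy\ge\tfrac12\|y\|^2=\tfrac12\big(x^TKx+\lambda\|x\|^2\big).$$
Thus $x^TKx\ge\lambda\|x\|^2$. A union bound over $k$ completes the proof. ∎

### 3.2. Pivots and decay

We say that $A$ is *coercive on $F$* if $x^TAx\ge\frac12\|x\|_K^2$ for all $x$ supported on $F$. In the next two lemmas, $A$ is $(d,\beta,\gamma)$-elliptic and coercive on $F$, the set $C$ is the complement of $F$, and $S$ is the Schur complement on $C$. The set $F$ may be empty.

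**Lemma 3.2.** *We have $\|S\|\le3\beta^2$. If $v\in C$ and $A$ is coercive on $F\cup\{v\}$, then $S_{vv}\ge1/(2\gamma)$.*

*Proof.* For $y,z$ supported on $C$, let $x=A_{FF}^{-1}A_{FC}z$. Then
$$\tfrac12\|x\|_K^2\le x^TAx=x^TAz\le\beta\|x\|_K\|z\|,$$
so $\|x\|_K\le2\beta\|z\|$. Therefore $|y^TSz|=|y^TA(z-x)|\le\beta(1+2\beta)\|y\|\|z\|$.

Now take $z=e_v$ and $w=z-x$. The vector $Aw$ vanishes on $F$, and $w_v=1$. By (E3), $S_{vv}=w^TAw\ge\frac12\|w\|_K^2\ge1/(2\gamma)$. ∎

A matrix is *$r$-local* if its $(i,j)$ entry vanishes whenever $i$ and $j$ are more than $r$ apart in the graph of (E1). The next proof obtains decay from a convergent local iteration, as in [9, 15].

**Lemma 3.3.** *Suppose $K_{FF}\succeq\lambda I$ with $0<\lambda<1$. For each integer $J\ge1$, there is a $3J\lambda^{-1/2}$-local matrix $S^\circ$ with*
$$\|S-S^\circ\|\le4\beta^2e^{-J/(32\beta^2)}.$$

*Proof.* If $F$ is empty, take $S^\circ=A$. Otherwise let $t=\lceil\lambda^{-1/2}\rceil$. Chebyshev approximation gives a polynomial $\pi$ of degree $t-1$ with
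$$|1-x\pi(x)|\le2\Big(\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\Big)^t\le2e^{-2}<\tfrac13\qquad\text{on }[\lambda,1].$$
The matrix $Z=\pi(K_{FF})$ is SPD and $(t-1)$-local, and $\frac23I\preceq Z^{1/2}K_{FF}Z^{1/2}\preceq\frac43I$. Put $H=Z^{1/2}A_{FF}Z^{1/2}$. Coercivity and (E2) give
$$x^THx\ge\tfrac13\|x\|^2,\qquad\|H\|\le\tfrac43\beta,\qquad\|A_{CF}Z^{1/2}\|,\ \|Z^{1/2}A_{FC}\|\le\sqrt{4/3}\,\beta .$$
In particular, $\|H^{-1}\|\le3$. For $\omega=3/(16\beta^2)$,
$$\|I-\omega H\|^2\le1-\tfrac23\omega+\tfrac{16}9\beta^2\omega^2=1-\frac1{16\beta^2}.$$
Expanding $H^{-1}$ in a Neumann series with remainder, we obtain
$$A_{FF}^{-1}=\omega\sum_{j=0}^{J-1}(I-\omega ZA_{FF})^jZ+Z^{1/2}(I-\omega H)^JH^{-1}Z^{1/2}.$$
The sum is $(Jt-1)$-local. Substituting it for $A_{FF}^{-1}$ in $S$ gives a $(Jt+1)$-local matrix $S^\circ$, and $Jt+1\le3J\lambda^{-1/2}$. The remainder contributes at most $\frac43\beta^2\cdot3e^{-J/(32\beta^2)}$. ∎

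**Remark 3.4.** These lemmas explain (2.2). Up to logarithmic factors and powers of $\beta$ and $\gamma$, the matrix $S_k$ is local at radius $\sqrt{n/k}$. A ball of that radius has $(n/k)^{d/2}$ vertices, of which a fraction $k/n$ remains.

## 4. Propagation of dropping errors

Algorithm 2.1 selects entries from $\tilde S_k$, so sparsity of $S_k$ does not by itself imply accuracy. This section closes that gap. It applies to an arbitrary matrix $A$ and arbitrary $m_k$ and $s$.

Fix $\theta,g,\delta>0$ with $\rho:=\theta g\ge1$. Suppose that exact elimination has reached $S_k$. For $v\in C_k$, listed first, write
$$S_k=\begin{bmatrix}a&u^T\\ \ell&B\end{bmatrix}.$$
We call $v$ *regular at step $k$* if $\|S_k\|\le\theta$, if $|a|\ge1/g$, and if each of $\ell$ and $u$ lies within distance $\delta$ of a vector with at most $m_k$ nonzeros. Let $\mathcal E$ be the event that $v_k$ is regular at step $k$ for all $s<k\le n$. This event concerns exact elimination only.

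**Theorem 4.1.** *Suppose that $\tau:=2n^{2+260\rho^4}\delta\le1/(3g)$. With probability at least $\Pr[\mathcal E]-n^{-2}$, Algorithm 2.1 does not break down and $\|A-M\|_F\le\tau$.*

The proof tracks the potential
$$\Phi_k=\|\tilde S_k-S_k\|_F^2+n\delta^2 .$$
An unfavorable pivot may multiply it by a constant, which would be useless over $n$ steps. The following lemma shows that the average factor is only $1+O(\rho^4/k)$.

**Lemma 4.2.** *Fix $S_k$ and $\tilde S_k$ with $\Phi_k\le1/(6g)^2$. No regular pivot causes a breakdown. If $\Phi_{k-1}(v)$ denotes the potential after pivoting on $v$, then*
$$\frac1k\sum_{v\ \mathrm{regular}}\Phi_{k-1}(v)\le\Big(1+\frac{520\rho^4}k\Big)\Phi_k .$$
*For each regular pivot, the squares of the dropped entries sum to at most $4\Phi_k$.*

*Proof.* We may assume $\|S_k\|\le\theta$, since otherwise no pivot is regular. Write $S=S_k$, $\Delta=\tilde S_k-S$, and $\Phi=\Phi_k$. Define
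$$\eta_v=\delta+2\max\{\|\Delta e_v\|,\|\Delta^Te_v\|\}.$$
By the Minkowski and Cauchy–Schwarz inequalities,
$$\Big(\sum_{v\in C_k}\eta_v^2\Big)^{1/2}\le\sqrt n\,\delta+2\sqrt2\,\|\Delta\|_F\le3\sqrt\Phi\le\frac1{2g}. \tag{4.1}$$

*A single pivot.* Let $v$ be regular. Since $|\tilde a-a|\le\eta_v\le1/(2g)$, we have $|\tilde a|\ge1/(2g)$. The vector $\hat\ell$ is a best $m_k$-term approximation of $\tilde\ell$. Comparing it with the sparse approximation of $\ell$ gives
$$\|\tilde\ell-\hat\ell\|\le\delta+\|\Delta e_v\|,\qquad\text{and likewise}\qquad\|\tilde u-\hat u\|\le\delta+\|\Delta^Te_v\|.$$
Each right-hand side is at most $\sqrt{2\Phi}$, which proves the last assertion. It also follows that $f=\hat\ell-\ell$ and $w=\hat u-u$ have norm at most $\eta_v$.

Let $\Delta_v=\tilde B-B$, which is a submatrix of $\Delta$. The new error is $\Delta_v-\Xi_v$, where
$$\Xi_v=\frac{\hat\ell\hat u^T}{\tilde a}-\frac{\ell u^T}{a}=\frac{zu^T+\ell w^T+fw^T}{\tilde a},\qquad z=f+\frac{a-\tilde a}{a}\,\ell .$$
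Because $\|\ell\|,\|u\|\le\theta$, we have $\|z\|\le2\rho\eta_v$. With $\langle\cdot,\cdot\rangle$ denoting the Frobenius inner product,
$$\|\Xi_v\|_F\le2g\big(2\rho\theta\eta_v+\theta\eta_v+\eta_v^2\big)\le7\rho^2\eta_v, \tag{4.2}$$
$$|\langle\Delta_v,\Xi_v\rangle|\le2g\big(2\rho\eta_v\|\Delta_vu\|+\eta_v\|\Delta_v^T\ell\|+\eta_v^2\|\Delta\|\big). \tag{4.3}$$

*Summing over pivots.* The vectors $u$ and $\ell$ depend on $v$. After padding, $u=S^Te_v-S_{vv}e_v$, so $\|\Delta_vu\|\le\|\Delta S^Te_v\|+\theta\|\Delta e_v\|$. Hence
$$\Big(\sum_v\|\Delta_vu\|^2\Big)^{1/2}\le\|\Delta S^T\|_F+\theta\|\Delta\|_F\le2\theta\sqrt\Phi .$$
The same bound holds for $\Delta_v^T\ell$, since $\ell=Se_v-S_{vv}e_v$. We sum (4.3) over the regular pivots and apply Cauchy–Schwarz and (4.1):
$$\sum_v|\langle\Delta_v,\Xi_v\rangle|\le2g(2\rho+1)\cdot3\sqrt\Phi\cdot2\theta\sqrt\Phi+2g\sqrt\Phi\cdot9\Phi\le39\rho^2\Phi .$$
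Similarly, (4.1) and (4.2) give $\sum_v\|\Xi_v\|_F^2\le441\rho^4\Phi$. Finally,
$$\Phi_{k-1}(v)\le\Phi+2|\langle\Delta_v,\Xi_v\rangle|+\|\Xi_v\|_F^2 ,$$
and $2\cdot39+441\le520$. ∎

*Proof of Theorem 4.1.* For $s\le k\le n$, call the run *valid at $k$* if, for every $j>k$, we have $\Phi_j\le1/(6g)^2$ and $v_j$ is regular. By Lemma 4.2, a valid run has not broken down. Let $Y_k=\Phi_k$ if the run is valid at $k$, and let $Y_k=0$ otherwise.

Given $v_n,\dots,v_{k+1}$, the matrices $S_k$ and $\tilde S_k$ are determined, and $v_k$ is uniform on $C_k$. Lemma 4.2 therefore gives $\mathbb EY_{k-1}\le(1+520\rho^4/k)\,\mathbb EY_k$. Since $Y_n=n\delta^2$ and $\sum_{k=2}^n1/k\le\log n$,
$$\mathbb E\sum_{k=s}^nY_k\le n^{2+520\rho^4}\delta^2=\frac{\tau^2}{4n^2}.$$
By Markov's inequality, $\sum_kY_k\le\tau^2/4\le1/(6g)^2$ except with probability $n^{-2}$.

If this bound and $\mathcal E$ both hold, downward induction shows that the run is valid at every $k$. The last assertion of Lemma 4.2 then gives $\|A-M\|_F^2\le4\sum_k\Phi_k\le\tau^2$. ∎

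## 5. ε-accuracy at near-linear cost

### 5.1. Accuracy of the incomplete factorization

**Theorem 5.1.** *There is a constant $c=c(d,\beta)$ with the following property. Let $A$ be $(d,\beta,\gamma)$-elliptic, let $0<\tau\le1/(6\gamma)$, and run Algorithm 2.1 with (2.2) and*
$$\alpha\ge c\,(\gamma\log n)^{d/2}\big(\gamma^4\log n+\log(1/\tau)\big)^d. \tag{5.1}$$
*With probability at least $1-3n^{-2}$, there is no breakdown,*
$$\|A-M\|_F\le\tau,$$
*and, if $s<n$, the smallest singular value of $A_{F_sF_s}$ is at least $\lambda_1/2$.*

*Proof.* If $s=n$, then $M=A$. Assume that $s<n$, and set
$$\theta=3\beta^2,\quad g=2\gamma,\quad\rho=\theta g,\quad\delta=\tfrac12\tau n^{-2-260\rho^4},\quad J=\big\lceil32\beta^2\log(4\beta^2/\delta)\big\rceil .$$
Then $J=O(\gamma^4\log n+\log(1/\tau))$, with a constant depending only on $\beta$. We show that $\mathcal E$ follows from two events.

The first event is that of Lemma 3.1. By (2.2) and (5.1), $s\ge\frac12c^{2/d}\gamma n^{1-2/d}\log n$. If $c^{2/d}\ge128\beta$, then $\lambda_s\ge2\beta n^{-2/d}$. By (E2), $A$ is then coercive on $F_s$, and hence on $F_k$ for every $k\ge s$. This also gives the bound on the smallest singular value of $A_{F_sF_s}$.

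The second event is that, for each $k$, every ball of radius $r_k=3J\lambda_k^{-1/2}$ contains fewer than $m_k$ points of $C_k$. Put
$$\bar m_k=\beta r_k^d\,\frac kn=\beta(3J)^d(32\gamma\log n)^{d/2}(n/k)^{d/2-1}.$$
For sufficiently large $c$, we have $m_k\ge e^2\bar m_k\ge4\log n$. Any $m$ given vertices all lie in $C_k$ with probability at most $(k/n)^m$. By (E1), a given ball $\mathcal B$ violates the condition with probability at most
$$\binom{|\mathcal B|}{m_k}\Big(\frac kn\Big)^{m_k}\le\Big(\frac{e\bar m_k}{m_k}\Big)^{m_k}\le n^{-4}.$$
There are at most $n^2$ pairs of a center and a step, so the second event fails with probability at most $n^{-2}$.

Suppose both events hold, and let $s<k\le n$. Since $F_k\cup\{v_k\}\subseteq F_s$, Lemma 3.2 gives $\|S_k\|\le\theta$ and $(S_k)_{v_kv_k}\ge1/g$. By Lemma 3.3, $S_k$ is within $\delta$ of an $r_k$-local matrix indexed by $C_k$. Each row and column of that matrix has fewer than $m_k$ nonzeros. Thus $v_k$ is regular. Hence $\Pr[\mathcal E]\ge1-2n^{-2}$, and Theorem 4.1 applies. Its proof excludes one further event of probability at most $n^{-2}$, so all the conclusions hold together with probability at least $1-3n^{-2}$. ∎

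### 5.2. Generalized inverses and pseudoinverse solutions

Let $A\ne0$ have nullity $\nu$, and suppose that its nonzero singular values are at least $\sigma\in(0,1]$. For $0<\epsilon<1$, put
$$N=\frac{9\beta}{\lambda_1}=288\beta\gamma n\log n,\qquad\tau=\frac{\epsilon\sigma^2}{8N^8}. \tag{5.2}$$
Form $\hat S$ from $\tilde S_s$ by setting to zero all singular values that are at most $\sigma/(4N^2)$. Define
$$\hat M=L\begin{bmatrix}D&\\&\hat S\end{bmatrix}U,\qquad G=U^{-1}\begin{bmatrix}D^{-1}&\\&\hat S^+\end{bmatrix}L^{-1}.$$
This is the HIF operator of [13], with the truncated SVD as its rank-revealing step. Following the projections used in [13, section 6.2], we also define
$$G_*=(I-VV^T)\,G\,(I-WW^T),$$
where $V$ and $W$ are orthonormal bases of the null spaces of $\hat M$ and $\hat M^T$. These bases are obtained from the null vectors of $\hat S$ and $\hat S^T$ by $2\nu$ triangular solves and $O(n\nu^2)$ further operations.

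**Theorem 5.2.** *Let $A$ be as above and $(d,\beta,\gamma)$-elliptic, and let $\alpha$ satisfy (5.1) with $\tau$ from (5.2). With probability at least $1-3n^{-2}$, the following hold.*

1. *The nullity of $\hat S$ is $\nu$.*
2. *$G$ is an $\epsilon$-accurate AGI of $A$ with $\kappa(X)\le3N^2$.*
3. *$\|G_*-A^+\|\le\epsilon$, and $G_*$ is an $\epsilon$-accurate AGI with $\kappa(X)=1$.*

*Proof.* Since $\tau\le1/(6\gamma)$, we may assume the conclusions of Theorem 5.1. Write $F=F_s$ and $C=C_s$, omitting the blocks indexed by $F$ if it is empty. We have $\|M\|\le2\beta$ and $\|M_{FF}^{-1}\|\le4/\lambda_1\le N$. Regroup (2.1) as
$$M=L_0\begin{bmatrix}M_{FF}&\\&\tilde S_s\end{bmatrix}U_0,\qquad L_0=\begin{bmatrix}I&0\\M_{CF}M_{FF}^{-1}&I\end{bmatrix},\qquad U_0=\begin{bmatrix}I&M_{FF}^{-1}M_{FC}\\0&I\end{bmatrix}.$$
The matrices $L_0^{\pm1}$ and $U_0^{\pm1}$ have norm at most $1+8\beta/\lambda_1\le N$.

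*Part 1.* The matrix $M$ has $\nu$ singular values of at most $\tau$, and the others are at least $\sigma/2$. Hence $\operatorname{diag}(M_{FF},\tilde S_s)$ has $\nu$ singular values of at most $N^2\tau$, and the others are at least $\sigma/(2N^2)$. The truncation threshold separates these groups and lies below $1/N$, so the small singular values all belong to $\tilde S_s$. This proves part 1. Since $G=U_0^{-1}\operatorname{diag}(M_{FF}^{-1},\hat S^+)L_0^{-1}$ and $\hat M-M=\operatorname{diag}(0,\hat S-\tilde S_s)$, it also gives
$$\operatorname{rank}\hat M=\operatorname{rank}A,\qquad\|A-\hat M\|\le2N^2\tau,\qquad\|G\|\le2N^4/\sigma. \tag{5.3}$$

*Part 2.* Let $Q$ contain the left singular vectors of $\hat S$, with those of the zero singular values last, and put $X_0=L_0\operatorname{diag}(I,Q)$. Then $X_0^{-1}\hat MGX_0=\Pi$ and $\kappa(X_0)\le N^2$. Let $R=X_0^{-1}(A-\hat M)GX_0$. By (5.3), $\|R\|\le4N^8\tau/\sigma\le\epsilon/2$. Since $G\hat MG=G$, we have $R\Pi=R$, and therefore
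$$X_0^{-1}AGX_0=\Pi+R=(I+R)\Pi .$$
For $X=X_0(I+R)$, it follows that $\kappa(X)\le3N^2$ and $X^{-1}AGX=\Pi+\Pi R$. This is (1.2).

It remains to check that $X$ comes from a generalized inverse. The matrix $X\Pi=AGX_0$ has rank $n-\nu$, and its columns lie in the range of $A$. Thus $X\Pi X^{-1}$ is a projector onto that range. It equals $AA^g$ for $A^g=A^+X\Pi X^{-1}$, and $AA^gA=A$.

*Part 3.* Since $\hat MG\hat M=\hat M$, we have $G_*=\hat M^+\hat MG\hat M\hat M^+=\hat M^+$. Wedin's theorem [25, Theorem 4.1] states that matrices of equal rank satisfy
$$\|\hat M^+-A^+\|\le\tfrac{1+\sqrt5}2\,\|\hat M^+\|\,\|A^+\|\,\|\hat M-A\| .$$
By (5.3), $\|\hat M^+\|\le2/\sigma$, so $\|G_*-A^+\|\le8N^2\tau/\sigma^2\le\epsilon/\beta$. Hence $\|AG_*-AA^+\|\le\epsilon$, which is (1.2) for an orthogonal $X$ that diagonalizes $AA^+$. ∎

## 6. Application to finite-element systems

Let $\Omega\subset\mathbb R^d$, with $d\in\{2,3\}$, be a bounded, connected Lipschitz polytope. Let $\mathcal V$ be the scalar- or vector-valued space $H^1(\Omega)$, with homogeneous Dirichlet conditions on a possibly empty part of the boundary. Let $\mathcal V_h\subset\mathcal V$ be the Lagrange finite-element space of fixed degree on a shape-regular, quasi-uniform simplicial mesh of size $h$. Its nodal basis is $\varphi_1,\dots,\varphi_n$, with $n\asymp h^{-d}$.

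We call a bilinear form $a$ on $\mathcal V$ *strongly elliptic* if it vanishes on pairs of functions with disjoint supports and, for some $a_0,a_1,a_2>0$,
$$|a(u,w)|\le a_1\|u\|_{H^1}\|w\|_{H^1},\qquad a(u,u)\ge a_0\|u\|_{H^1}^2-a_2\|u\|_{L^2}^2 . \tag{6.1}$$
This includes diffusion with measurable, uniformly elliptic coefficients, and bounded advection and reaction terms of either sign. By Korn's inequality, it also includes linear elasticity. In this section, constants may depend on $\Omega$, the element, the mesh constants, and $a_0,a_1,a_2$, but not on $h$.

**Proposition 6.1.** *For a suitable scalar $\zeta\asymp h^{2-d}$, the matrix $A_{ij}=\zeta\,a(\varphi_j,\varphi_i)$ is $(d,\beta,\gamma)$-elliptic with $\beta=O(1)$. We may take $\gamma=O(\log n)$ if $d=2$ and $\gamma=O(1)$ if $d=3$. The nullity of $A$ is $O(1)$.*

*Proof.* Let $K_{ij}=\zeta a_0(\varphi_j,\varphi_i)_{H^1}$. For $u=\sum_ix_i\varphi_i$, the standard scaling and inverse estimates [6, chapter 4] give $\|u\|_{L^2}^2\asymp h^d\|x\|^2$ and $\|u\|_{H^1}^2\lesssim h^{d-2}\|x\|^2$. We can therefore choose $\zeta\asymp h^{2-d}$ so that $\|K\|\le1$. Then (6.1) gives (E2), because $\zeta h^d\asymp n^{-2/d}$. Nodes within graph distance $r$ are within Euclidean distance $O(rh)$, which gives (E1).

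For $d=3$, an inverse estimate and the embedding $H^1\subset L^6$ give
$$x_i^2\le\|u\|_{L^\infty}^2\lesssim h^{-1}\|u\|_{L^6}^2\lesssim h^{-1}\|u\|_{H^1}^2\asymp\|x\|_K^2 .$$
For $d=2$, we use instead the discrete Sobolev inequality $\|u\|_{L^\infty}^2\lesssim(1+|\log h|)\|u\|_{H^1}^2$ [6, section 4.9]. This proves (E3).

If $Ax=0$, then $a_0\|u\|_{H^1}^2\le a_2\|u\|_{L^2}^2$. By the min–max principle, the nullity is at most the number of Neumann eigenvalues of $I-\Delta$, acting componentwise, that do not exceed $a_2/a_0$. This number is finite and independent of $h$. ∎

Propositions 2.2 and 6.1 and Theorem 5.2 now give the following result.

**Corollary 6.2.** *Let $A\neq0$ be as in Proposition 6.1, with nonzero singular values at least $\sigma\in(0,1]$. Let $0<\epsilon<1$ and $\Lambda=\log(n/(\epsilon\sigma))$. There is a fill factor $\alpha=O(\Lambda^{12})$ for $d=2$, or $\alpha=O(\Lambda^{9/2})$ for $d=3$, for which the following holds with probability at least $1-3n^{-2}$. The operators $G$ and $G_*$ are $\epsilon$-accurate AGIs, they are constructed in $O(\alpha^2n\log n)$ operations and applied in $O(\alpha n\log n)$ operations, and*
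$$\|G_*b-A^+b\|\le\epsilon\|b\|\qquad\text{for all }b\in\mathbb R^n.$$

Neither null space needs to be known in advance. Appendix A shows that $\sigma\gtrsim h^2$ for small $h$ whenever $\mathcal V_h$ contains the kernel of the continuous problem. In that case $\Lambda=O(\log(n/\epsilon))$. This covers the pure-traction elasticity problem of [13, section 7.3], and the finite-element discretization of the Neumann advection–diffusion problem studied there.

## 7. Optimality of the exponents

Let $A$ be $1/(4d)$ times the graph Laplacian of the periodic grid $\mathbb Z_q^d$, with $d\ge3$ and $n=q^d$. Put $t_0=dq^2$. The eigenvalues of $A$ are
$$\frac1d\sum_{i=1}^d\sin^2\frac{\pi\xi_i}q\ \ge\ \frac{4\|\xi\|^2}{t_0},\qquad\xi\in\mathbb Z^d\cap(-q/2,q/2]^d. \tag{7.1}$$
For $K=\frac12(A+q^{-2}I)$, translation invariance and (7.1) give $(K^{-1})_{ii}=\operatorname{tr}(K^{-1})/n=O(1)$. Hence $A/2$ is $(d,3^d,O(1))$-elliptic.

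**Theorem 7.1.** *Fix $d\ge3$, let $q$ be sufficiently large, and put $p=n^{1-2/d}/(2^{d+6}d)$. Apply any symmetric permutation to $A$, and let $M$ be any matrix of the form (2.1) with $\|A-M\|\le n^{-8}$. Then either $s\ge p$, or there are at least $p$ pivots whose column of $L$ and row of $U$ each have at least $p$ nonzeros.*

With the final Schur complement treated as dense, the factorization therefore needs $\Omega(n^{2-4/d})$ storage. If each step forms all products of the retained entries, as Crout ILU does, it needs $\Omega(n^{3-6/d})$ operations. Together with the trivial bound $\Omega(n)$, these match Proposition 2.2 up to polylogarithmic factors.

*Proof.* Define $C_k$, $F_k$, and $v_k$ from the given order, with $C_0=\emptyset$. The matrix $P=I-A$ is positive semidefinite, entrywise nonnegative, and stochastic. By (7.1),
$$\operatorname{tr}P^{2t_0}\le\Big(\sum_{j\in\mathbb Z}e^{-8j^2}\Big)^d\le2^d .$$
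By translation invariance, each row of $P^{t_0}$ has squared norm at most $2^d/n$.

For $0\le k<n$, let $\omega_k$ be the smallest eigenvalue of $A_{F_kF_k}$, and let $\phi_k$ be a nonnegative unit eigenvector, which exists by the Perron–Frobenius theorem. The sequence $\omega_k$ is nondecreasing, with $\omega_0=0$ and $\omega_{n-1}=\frac12$. Put $c_0=2^{d+2}$, so that $p=n/(16c_0t_0)$. Since $d\ge3$, we may assume $n\ge8c_0t_0$.

*Step 1: the eigenvalue moves slowly.* Suppose that $\omega_k\le1/(2t_0)$. Then $(1-\omega_k)^{t_0}\ge\frac12$, and entrywise
$$\tfrac12\phi_k\le(P_{F_kF_k})^{t_0}\phi_k\le P^{t_0}\phi_k .$$
Hence $\|\phi_k\|_\infty^2\le c_0/n$. Let $v=v_{k+1}$. The vector $x=\phi_k-\phi_k(v)e_v$ is supported on $F_{k+1}$. It satisfies $\|x\|^2\ge\frac12$ and $x^T(A-\omega_kI)x=(\frac12-\omega_k)\phi_k(v)^2$. Therefore
$$\omega_{k+1}-\omega_k\le\phi_k(v_{k+1})^2\le\frac{c_0}n\le\frac1{8t_0}. \tag{7.2}$$

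Consider the indices $k$ with $1/(4t_0)\le\omega_k\le1/(2t_0)$. By (7.2), the terms $\phi_k(v_{k+1})^2$ for these indices sum to at least $1/(8t_0)$. Terms below $1/(16nt_0)$ contribute at most $1/(16t_0)$, and no term exceeds $c_0/n$. Thus at least $p$ of these indices satisfy $\phi_k(v_{k+1})\ge1/(4n)$. Fix one, and abbreviate $F=F_k$, $C=C_k$, $\phi=\phi_k$, and $v=v_{k+1}$.

*Step 2: the eigenvector reaches many remaining unknowns.* Let $\psi=P_{CF}\phi$. Its entries lie in $[0,\sqrt{c_0/n}]$. The columns of $A$ sum to zero, so
$$\|\psi\|_1=\omega_k\|\phi\|_1\ge\frac{\omega_k}{\|\phi\|_\infty}\ge\frac{\sqrt{n/c_0}}{4t_0}.$$
Entries below $1/(8t_0\sqrt{c_0n})$ contribute at most half of this lower bound. Hence at least $n/(8c_0t_0)=2p$ entries of $\psi$ are at least $1/(8t_0\sqrt{c_0n})\ge n^{-2}$. In particular, $k\ge2p$.

*Step 3: so does the exact column.* By interlacing and (7.1), the other eigenvalues of $A_{FF}$ lie in $[4/t_0,1]$. For $t=t_0\lceil\log_2n\rceil$, we get
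$$(1-\omega_k)^t\ge\frac1{2n},\qquad\big\|P_{FF}^t-(1-\omega_k)^t\phi\phi^T\big\|\le e^{-4t/t_0}\le n^{-5}.$$
Consequently, entrywise,
$$-A_{CF}A_{FF}^{-1}e_v=\sum_{j\ge0}P_{CF}P_{FF}^je_v\ \ge\ P_{CF}P_{FF}^te_v\ \ge\ \frac{\psi}{8n^2}-n^{-5}\mathbf 1 .$$
For $n\ge16$, at least $2p$ entries of this vector are at least $n^{-5}$.

*Step 4: the approximate column.* If $s\ge p$, there is nothing to prove. Otherwise $s<k$, so $v$ is a pivot of (2.1), and it is the last index of $F$. Since $\|A_{FF}^{-1}\|\le4t_0\le4n$, we have $\|M_{FF}^{-1}\|\le8n$. For $n>40$,
$$\|M_{CF}M_{FF}^{-1}-A_{CF}A_{FF}^{-1}\|\le(8n+32n^2)\,n^{-8}<n^{-5}.$$
Finally, $M_{CF}M_{FF}^{-1}e_v=L_{CF}L_{FF}^{-1}e_v=L_{CF}e_v$. This column of $L$ therefore has at least $2p$ nonzeros. Applying the same argument to $M^T$ gives the claim for the row of $U$. ∎

**Remark 7.2.** Theorem 7.1 concerns small factorization errors. It is consistent with [16], where the factors approximate a Laplacian only up to a constant spectral factor.

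## 8. Conclusions

We have shown that capped fill and $\epsilon$-accuracy are compatible for strongly elliptic problems on quasi-uniform meshes in two and three dimensions. The random order contributes in two ways. The remaining unknowns screen one another, which makes the exact factors numerically sparse. Each pivot also carries, on average, only a $1/k$ share of the squared error, which keeps dropping stable. In three dimensions, the analysis calls for a budget proportional to $\sqrt{n/k}$ and a final Schur complement of order $n^{1/3}$, up to logarithms. The latter size is the one chosen in [7] on grounds of cost.

The results have several limitations. They assume exact arithmetic, and the constants and logarithmic powers are too large to prescribe practical parameters. The bounds are not uniform in the coefficient contrast, the Péclet number, or the wave number. We have not treated saddle-point systems, curl–curl operators, or generalized finite differences. Finally, the proof uses the random order in an essential way, so it leaves open whether the deterministic reordering and inverse-based deferring of [3, 7] admit a similar guarantee.

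## Appendix A. Bounding the smallest nonzero singular value

We use the notation of section 6 and a standard compactness argument in the spirit of [23].

**Proposition A.1.** *Let $\mathcal Z=\{u\in\mathcal V:a(u,w)=0\text{ for all }w\in\mathcal V\}$. Suppose that $\mathcal Z\subseteq\mathcal V_h$ for all $h$, and that every $w\in\mathcal V$ is an $H^1$-limit of functions $w_h\in\mathcal V_h$ as $h\to0$. Then, for sufficiently small $h$, the nonzero singular values of $A$ are $\Omega(h^2)$.*

*Proof.* We claim that, for small $h$, every $u\in\mathcal V_h$ that is $L^2$-orthogonal to $\mathcal Z$ satisfies
$$\sup_{w\in\mathcal V_h\setminus\{0\}}\frac{a(u,w)}{\|w\|_{H^1}}\gtrsim\|u\|_{H^1}. \tag{A.1}$$
Otherwise, there are such functions $u_h$, with $h\to0$ and $\|u_h\|_{H^1}=1$, for which the supremum tends to zero. A subsequence converges to some $u\in\mathcal V$, weakly in $H^1$ and strongly in $L^2$. For each $w\in\mathcal V$, we have $a(u,w)=\lim a(u_h,w_h)=0$. Thus $u$ lies in $\mathcal Z$ and is orthogonal to it, so $u=0$. Then (6.1) gives $a_0\le a(u_h,u_h)+a_2\|u_h\|_{L^2}^2\to0$, a contradiction.

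Now let $x$ be orthogonal to the null space of $A$. Write $x=x'+z$, where $z$ represents an element of $\mathcal Z$ and $x'$ represents a function that is $L^2$-orthogonal to $\mathcal Z$. Then $Az=0$, so $x^Tz=0$ and $\|x'\|\ge\|x\|$. Since $\lambda_{\min}(K)\gtrsim h^2$, inequality (A.1) gives
$$\|Ax\|=\|Ax'\|\gtrsim\lambda_{\min}(K)\|x'\|\gtrsim h^2\|x\| .\qquad∎$$

For pure-traction elasticity, $\mathcal Z$ consists of the infinitesimal rigid motions, which are affine. For $-\Delta u+\mathbf v\cdot\nabla u$ with constant $\mathbf v$ and Neumann conditions, testing with $w=e^{-\mathbf v\cdot\mathbf x}u$ gives $\int_\Omega e^{-\mathbf v\cdot\mathbf x}|\nabla u|^2=0$, so $\mathcal Z$ consists of the constants. In both cases $\mathcal Z\subseteq\mathcal V_h$.
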